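# AN EXACT COEFFICIENT THRESHOLD FOR ADAPTIVE TOPOLOGICAL MESSAGE PASSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks on simplicial complexes can alternate local and global computation: learned features select a filtration or a lifted complex, and its homology updates the features. A recent theorem shows that message passing of fixed order, combined with shallow homology of the whole input, misses deeper torsion. It does not cover feature-dependent computations. We determine exactly how much torsion such adaptive models see. Suppose that every layer may perform linear algebra over $\mathbb Z/p^j$ on feature-defined matrices indexed by $r$-tuples of cells. Some fixed order then determines homology over $\mathbb Z/p^s$ on all complexes if and only if $s\le j+\lfloor\log_p r\rfloor$. The criterion extends to arbitrary collections of commutative rings and arities. When it holds, one round at order $2r$ suffices. When it fails, every order $k$ is defeated by a pair of pure two-dimensional complexes with $O((k+p^{s-1})p^{3s-1})$ faces. This improves the earlier bound $O(k^2p^{4s})$, against a stronger observer, and is optimal in $k$.

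## 1 INTRODUCTION

Simplicial networks compute features by passing messages between incident faces (Bodnar et al., 2021). These exchanges can overlook homology (Eitan et al., 2025). One remedy refines tuples of cells (Akbari et al., 2026). Another inserts persistent homology of learned filtrations between layers (Horn et al., 2022; Verma et al., 2024).

Anonymous (2026, Theorem 4) proved a joint limit for tuple refinement and homology. For every prime $p$, depth $s\ge2$ and order $k$, there are two complexes with equal order-$k$ observations and equal homology over all fields and over $\mathbb Z/p^{s-1}$, but different homology over $\mathbb Z/p^s$. There, homology is a side input computed independently of the features. Feature filtrations, signed incidences and cell-aligned information are expressly excluded. It remained open whether the blindspot survives when the two kinds of computation interact.

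We allow this interaction and track three resources. The *order* $k$ is the length of the tuples that carry features. The *depth* $j$ is the precision of the ring $\mathbb Z/p^j$. The *arity* $r$ is the number of cells that index a row or column of a matrix. Homology of a subcomplex has arity one, and homology of an $r$-fold product has arity $r$.

Arity can substitute for depth. Write a generator of a cyclic group as $1+\xi$ in the group ring. The relation that distinguishes order 4 from order 8 is
$$(1+\xi)^4-1=4\xi+6\xi^2+4\xi^3+\xi^4 .$$
Its first nonzero term has degree 1 modulo 8, degree 2 modulo 4, and degree 4 modulo 2. We show that this exchange rate is always attainable and cannot be improved. Our results are:

- *An exact threshold.* Multiplying the arity by $p$ gains exactly one level of depth. Higher order, more layers and combinations of rings gain nothing further (Theorem 4). This identifies all observable invariants of $p$-torsion in first homology (Corollary 6).
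- *An adaptive blindspot of linear size.* All conclusions of the earlier theorem hold on a pair that also resists learned filtrations and homological feedback. For fixed $p,s$ it has $\Theta(k)$ faces (Corollary 5).
- *Cubical and marked versions.* The stronger blindspot passes to height-four lattice realizations and to the marked filling task (Corollary 8).

The observer is the invertible-map refinement of Dawar & Holm (2017), taken over rings. The construction uses twisted flows (Cai et al., 1992; Atserias et al., 2009) and the presentation complexes of Anonymous (2026). The idea of hiding a twist by a sum of translations is due to Lichter (2023). We obtain optimal weights for this sum from the periodicity of permutation modules (Harman, 2015). Appendix F compares the results in detail.

## 2 OBSERVATION MODEL

A *cell* of a finite simplicial complex $K$ is a nonempty face, taken either as a set or with an ordering of its vertices. Let $U=U(K)$ be the set of cells. Two tuples of cells have the same *atomic type* if a bijection between their vertex sets carries one tuple to the other. Atomic types therefore record dimensions, containments and incidence signs.

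Rings are commutative with identity. A *channel* is a pair $(r,A)$ of an integer $r\ge1$ and a ring $A$.

**Definition 1 (Adaptive profile).** Fix $k\ge1$ and a collection $\mathcal F$ of channels. For a tuple $u$ of at most $k$ cells, let $\chi_0(u)$ be its atomic type. The colour $\chi_{\ell+1}(u)$ records:

(a) for each way of selecting, reordering and repeating entries of $u$ to form a tuple of length at most $k$, the colour $\chi_\ell$ of that tuple;

(b) if $|u|<k$, the multiset of colours $\chi_\ell(ux)$ for $x\in U$;

(c) for each $(r,A)\in\mathcal F$ with $|u|+2r\le k$, the simultaneous similarity class over $A$ of the matrices
$$M_\gamma(x,y)=\mathbf 1[\chi_\ell(uxy)=\gamma],\qquad x,y\in U^r,$$
indexed by colours $\gamma$.

Families $(M_\gamma)$ and $(M'_\gamma)$ are simultaneously similar if one invertible matrix $S$ over $A$ satisfies $SM_\gamma=M'_\gamma S$ for all $\gamma$. The observation $\mathsf{Obs}_{k,\mathcal F}(K)$ is the sequence of colours of the empty tuple.

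### 2.1 Lifts, filtrations and feedback

Fix $\ell$, $u$ and $(r,A)$ as in (c). An *$r$-ary diagram at $u$* is a finite diagram of free $A$-modules specified by rules of the following kind. Each basis consists of pairs $(\theta,x)$, with $\theta$ in a fixed finite set of tags and $x\in U^r$. Membership depends only on $\theta$ and $\chi_\ell(uxx)$. The entry of each map at $((\theta,x),(\theta',y))$ depends only on $\theta,\theta'$ and $\chi_\ell(uxy)$. Shorter nonempty tuples are included by repeating the last entry and storing the length in the tag.

**Proposition 2 (Diagram coverage).** *If $\chi_{\ell+1}(u)=\chi_{\ell+1}(u')$, then the same rules give isomorphic $r$-ary diagrams at $u$ and $u'$.*

The chain module of a subcomplex is the free module on its ordered faces, modulo the relations $x+x'=0$ for $x'$ a transposition of $x$. If colours select the subcomplexes, then these relations, the boundaries and the inclusions form a unary diagram. Arity one thus covers ordinary, relative, zigzag and multiparameter persistence for colour-defined filtrations. Over $\mathbb R$ it also covers their Hodge spectra. Higher arity adds products, deleted products and other chain complexes built on tuples of cells. Each result is attached to $u$ and is available to later rounds.

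**Observation contract.** A network is covered if its states and invariant output are functions of these colours, with parameters shared between inputs. Its depth and width are arbitrary. Vertex identifiers, coordinates and arbitrary tie-breaking orders are excluded. The channels compare linear diagrams, so we make no claim about isomorphism of cohomology rings.

## 3 ADAPTIVE BLINDSPOTS AND THE THRESHOLD THEOREM

### 3.1 Compatibility obligations

An exact threshold requires four things.

| | Requirement | Proof |
|---|---|---|
| O1 | A global twist changes homology at depth $s$, while each cell depends on one base vertex. | A |
| O2 | Below the threshold, the twist is invisible over $\mathbb Z/p^j$, for every parameter tuple. | B, C.2 |
| O3 | The same correspondence of tuples serves all rings and all rounds. | C.3, C.4 |
| O4 | At the threshold, one readout works on every complex. | D |

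### 3.2 The threshold theorem

**Definition 3 (Reach).** Let $d_p(A)$ be the least $j\ge0$ with $p^jA=p^{j+1}A$, or $\infty$ if there is none. The *reach* of a channel at $p$ is
$$\rho_p(r,A)=\begin{cases}0,&d_p(A)=0,\\ d_p(A)+\lfloor\log_p r\rfloor,&d_p(A)\ge1.\end{cases}$$

Thus $d_p(\mathbb Z/p^j)=j$ and $d_p(\mathbb Z)=\infty$. A field has $d_p=1$ in characteristic $p$ and $d_p=0$ otherwise.

**Theorem 4 (Exact coefficient threshold).** *Let $p$ be prime and $s\ge1$.*

1. *For every $k\ge1$ there are connected pure two-dimensional simplicial complexes $X,Y$, with equal face numbers and $O((k+p^{s-1})p^{3s-1})$ faces, such that*
$$H_1(X;\mathbb Z)\cong(\mathbb Z/p^s)^{b+1},\qquad H_1(Y;\mathbb Z)\cong(\mathbb Z/p^s)^b\oplus\mathbb Z/p^{s-1}$$
*for some $b\ge1$, and $\mathsf{Obs}_{k,\mathcal F}(X)=\mathsf{Obs}_{k,\mathcal F}(Y)$ for every $\mathcal F$ whose channels all have reach less than $s$. The implied constant is absolute.*

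2. *If $\mathcal F$ contains a channel $(r,A)$ of reach at least $s$ and $k\ge2r$, then the first round of $\mathsf{Obs}_{k,\mathcal F}(K)$ determines $H_i(K;\mathbb Z/p^s)$ for every finite simplicial complex $K$ and every $i$.*

*Hence some fixed order determines homology over $\mathbb Z/p^s$ exactly when some channel has reach at least $s$.*

The case of arity one already strengthens the earlier theorem.

**Corollary 5 (Adaptive blindspot).** *For $s\ge2$, the pair built at order $k+3$ satisfies all four conclusions of Anonymous (2026, Theorem 4), with its own ranks $b$ and $h_2$. It stays indistinguishable when each layer may use persistent homology of colour-defined filtrations over all fields and over $\mathbb Z/p^{s-1}$. For fixed $p,s$, its size $O(k)$ is optimal.*

Write $\operatorname{Tor}_p(K)$ for the $p$-primary torsion subgroup of $H_1(K;\mathbb Z)$.

**Corollary 6 (Observable torsion invariants).** *Suppose that $(1,\mathbb Q)\in\mathcal F$ and that the reaches in $\mathcal F$ have a finite maximum $\rho$. Let $\varphi$ be an isomorphism invariant of finite abelian $p$-groups. Then $\varphi(\operatorname{Tor}_p(K))$ is a function of $\mathsf{Obs}_{k,\mathcal F}(K)$ for some $k$ if and only if $\varphi(G)$ depends only on $G/p^\rho G$.*

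## 4 CONSTRUCTION AND PROOF OVERVIEW

Put $q=p^s$ and $a=p^{s-1}$. Both directions use the valuation formula
$$v_p\binom{p^e}{l}=e-v_p(l)\qquad(1\le l\le p^e).\tag{1}$$

### 4.1 Flow realization

The base graph is an expander whose vertices have been replaced by cliques. A vector of charges in $\mathbb Z/q$ on this graph defines a presentation complex. The total charge is $0$ for $X$ and $a$ for $Y$. Flows move charge and induce isomorphisms. Moving the charge away from the cells under inspection defeats counting.

### 4.2 Signed matchings

Step (c) is harder, because one matrix must serve all rows and columns. We spread the charge over a complete bipartite graph whose sides differ in size by $a$. A perfect matching would cancel the charge. No such matching exists, but a weighted substitute exists for any $r$ vertices at a time.

**Proposition 7 (Signed matchings).** *Let $a,r\ge1$ and $n\ge2r$. Let $A$ be a ring in which $\binom al=0$ for $1\le l\le r$. There is an $A$-valued function $D$ on the matchings of size at most $r$ in $K_{n,n+a}$ such that $D(\varnothing)=1$ and*
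$$\sum_{\substack{e\ni v\\ m\cup\{e\}\text{ a matching}}}D(m\cup\{e\})=D(m)\tag{2}$$
*whenever $|m|<r$ and $v$ is a vertex, on either side, not covered by $m$.*

For $a=p^{s-1}$ and $A=\mathbb Z/p^j$, formula (1) gives the hypothesis precisely when $r<p^{s-j}$. The required matrix $S$ is a $D$-weighted sum of translations.

### 4.3 Height-four realization and marked filling

Let $\mathcal Q(L_2(K))$ be the full cube complex of the height-four lattice in Anonymous (2026, Definitions 45 and 50). Definition 1 applies to it when cubes are identified with their vertex sets.

**Corollary 8.** *The equality in Theorem 4(1) also holds for $\mathcal Q(L_2(X))$ and $\mathcal Q(L_2(Y))$, whose first homology groups gain a common free summand. Moreover, $X$ and $Y$ contain a three-edge loop $t$ such that $p^{s-1}t$ bounds integrally in $Y$ but not in $X$. Marking its cells individually preserves the equality of observations.*

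### 4.4 A separating readout

Let $G$ be the cokernel of a boundary map and $I$ the augmentation ideal of $\mathbb Z[G]$. The classical quotient $I/I^{h+1}$ (Passi, 1979) has a presentation indexed by $h$-tuples of cells. Appendix D shows that the orders of these quotients for $h\le r$, reduced modulo $p,\dots,p^j$, determine $G$ modulo $p^{j+\lfloor\log_pr\rfloor}$.

## 5 WORKED CHECKS

**Thresholds.** For $p=2$ and $s=3$, the least sufficient arities are as follows. The first three agree with the expansion in Section 1.

| Ring | $\mathbb Z/8$ | $\mathbb Z/4$ | $\mathbb F_2$ | $\mathbb Q,\ \mathbb R,\ \mathbb F_3$ |
|---|---|---|---|---|
| Least arity | 1 | 2 | 4 | none |

**Matchings.** For $r=1$, give weight one to a matching that covers the smaller side. Also give weight one to the $a$ edges from one fixed vertex to the unmatched vertices. Every vertex then has total weight $1$ or $1+a=1$.

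For $A=\mathbb F_3$, $a=3$ and $r=2$, give weight $-1$ to every matching of size one or two in $K_{5,8}$. Equation (2) becomes $-5\equiv-8\equiv1$ and $-4\equiv-7\equiv-1$ modulo 3.

## 6 CONCLUSION

Coefficient-depth blindspots survive learned filtrations and repeated feedback. Removing them requires a deeper ring or matrices of higher arity, at a cost of a factor $p$ in arity per level of depth. The witness size is optimal in the order. We have not determined its optimal dependence on $p^s$.

## REPRODUCIBILITY STATEMENT

No result relies on machine computation. Beyond textbook algebra and topology, Theorem 4 uses cubic expanders and Green's basis theorem. Both are stated where they are used.

## APPENDIX OVERVIEW

- **A Construction.** Base graph, homology and locality.
- **B Signed matchings.** Proposition 7.
- **C Equal observations.** Theorem 4(1).
- **D Readout.** Proposition 2 and Theorem 4(2).
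- **E Consequences.** Corollaries 5, 6 and 8.
- **F Related work.**

## A FLOW REALIZATIONS AND COEFFICIENT DEPTH

### A.1 The base graph

There is a constant $\eta\in(0,1]$ such that, for every sufficiently large even $n_0$, some simple cubic graph $H_0$ on $n_0$ vertices has the following property: each set $N$ of at most $n_0/2$ vertices has at least $\eta|N|$ outgoing edges (Bollobás, 1988). Put $\kappa=2k/(5a)$, and choose such a graph with $n_0>12\kappa/\eta$ and $n_0=O(1+k/a)$.

If $|Z|\le\kappa$, then $H_0-Z$ has a component with more than $n_0/2$ vertices. Otherwise some union of components would have between $n_0/4$ and $n_0/2$ vertices, and would send more than $3\kappa$ edges into $Z$. We call this component *large*. It is unique, and it can only shrink as $Z$ grows.

Form $H=(V,E)$ by replacing each vertex of $H_0$ with a clique of $10a$ vertices and joining adjacent cliques completely. Then $H$ is regular of degree $d=40a-1$, and $|E|=O(a(k+a))$. For $P\subseteq V$, let $E(P)$ be the set of edges that meet $P$.

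Suppose $|P|\le2k$. Let $Z(P)$ be the set of cliques contained in $P$. Let $W(P)$ consist of the vertices outside $P$ whose clique belongs to the large component of $H_0-Z(P)$.

**Lemma 9.** *Let $|P|\le2k$.*

1. *$W(P)$ is nonempty and induces a connected subgraph. If $P_0\subseteq P$, then $W(P)\subseteq W(P_0)$.*
2. *There is a clique $B$ of $5a$ vertices, disjoint from $P$, such that $B\setminus Q\subseteq W(P\cup Q)$ whenever $|Q|\le2a$ and $|P\cup Q|\le2k$.*

*Proof.* Every clique outside $Z(P)$ has a vertex outside $P$, and adjacent cliques are completely joined. Together with monotonicity of the large component, this gives (1).

Let $Z^+$ be the set of cliques with at least $5a$ vertices in $P$. Then $|Z^+|\le\kappa$. Choose a clique in the large component of $H_0-Z^+$, and let $B$ consist of $5a$ of its vertices outside $P$. Since $Z(P\cup Q)\subseteq Z^+$, part (2) follows. □

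### A.2 The complexes and their homology

Orient $H$. Put $\sigma_{v,e}=1$ if $v$ is the head of $e$ and $\sigma_{v,e}=-1$ if it is the tail. A *flow* is any element $f$ of $\Omega=(\mathbb Z/q)^E$, and
$$(\operatorname{div}f)_v=\sum_{e\ni v}\sigma_{v,e}f_e .$$

At each vertex $v$, list the incident edges as $e_1,\dots,e_d$. A *register* $\alpha$ is an edge $e$ or a pair $(v,l)$ with $0\le l\le d$. Its value on a flow is, respectively,
$$\alpha(f)=f_e\qquad\text{or}\qquad\alpha(f)=\sum_{h\le l}\sigma_{v,e_h}f_{e_h}.$$

Take a generator $t$, and generators $z_{\alpha,i}$ for all registers $\alpha$ and all $i\in\mathbb Z/q$. Consider the following words, where $i,h\in\mathbb Z/q$:

- (R1) $z_{\alpha,i}\,t\,z_{\alpha,i+1}^{-1}$;
- (R2) $z_{\alpha,i}^{\,q}$;
- (R3) $z_{(v,l-1),i}\;z_{e_l,h}^{\sigma}\;z_{(v,l),i+\sigma h}^{-1}$, for $1\le l\le d$ and $\sigma=\sigma_{v,e_l}$;
- (R4) $z_{(v,0),0}$;
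- (R5) $z_{(v,d),i}$.

We triangulate as in Anonymous (2026, Definition 23). Each generator is a three-edge loop, and the loops meet only at a common vertex. A word traces a closed walk $y_0,\dots,y_N=y_0$, where $N$ is three times its length and $y_l\ne y_{l+1}$. For each word add private vertices $x_0,\dots,x_{N-1},x_*$ and the triangles
$$\{x_l,x_{l+1},y_{l+1}\},\qquad\{x_l,y_l,y_{l+1}\},\qquad\{x_*,x_l,x_{l+1}\}\qquad(l\in\mathbb Z/N).$$
These triangulate a disk attached along the walk. Because $N\ge3$ and $y_l\neq y_{l+1}$, no two interior faces of the disk are identified. Call the resulting complex $\mathbb K$.

For $c\in(\mathbb Z/q)^V$, let $K_c\subseteq\mathbb K$ keep all loops, all disks of types (R1)–(R4), and those disks (R5) with $i=c_v$.

**Lemma 10.** *The complex $K_c$ is connected and pure of dimension two. Its face numbers do not depend on $c$, and their sum is $O(q^2|E|)$. With $b=|E|-|V|+1$,*
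$$H_1(K_c;\mathbb Z)\cong(\mathbb Z/q)^b\oplus\mathbb Z/\gcd\Big(q,\sum_vc_v\Big),$$
*and $t$ generates the last summand.*

*Proof.* Every generator occurs in (R1), so every face lies in a triangle. Connectedness is clear. The word lengths do not depend on $c$, and their sum is $O(q^2|E|)$.

First homology is the abelianization of the presentation. Write $z_\alpha=z_{\alpha,0}$. Relations (R1) are equivalent to $z_{\alpha,i}=z_\alpha+it$ and $qt=0$. Then (R2) says $qz_\alpha=0$. Relations (R3) and (R4) eliminate each $z_{(v,l)}$ as a partial sum of edge generators. What remains is the $\mathbb Z/q$-module on $t$ and the $z_e$ with relations
$$\sum_{e\ni v}\sigma_{v,e}z_e+c_vt=0\qquad(v\in V).$$
Choose a rooted spanning tree. Replace the root relation by the sum of all the relations, which is $(\sum_vc_v)t=0$. Working inward from the leaves, each other relation eliminates one tree generator with coefficient $\pm1$. This leaves $t$ and the $b$ non-tree edges. □

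### A.3 Translations and locations

For $f\in\Omega$, define $\tau_f(t)=t$ and $\tau_f(z_{\alpha,i})=z_{\alpha,i+\alpha(f)}$. This permutes the words in each of the five families. It therefore defines a simplicial action of $\Omega$ on $\mathbb K$.

Fix $v_*\in V$. We assign *locations* in $V$ as follows.

- The register $(v,l)$ is located at $v$. An edge register is located at its tail.
- Words (R1) and (R2) have the location of $\alpha$. Words (R3)–(R5) are located at $v$.
- A face with a private vertex has the location of its word.
- Faces of the loop $t$, including the common vertex, are located at $v_*$. Other faces of a loop $z_{\alpha,i}$ have the location of $\alpha$.

Ordered faces inherit these locations.

**Lemma 11 (Locality).**

1. *$\tau_f$ preserves locations, and $\tau_fK_c=K_{c+\operatorname{div}f}$.*
2. *If $f$ vanishes on $E(\{v\})$, then $\tau_f$ fixes every cell located at $v$.*
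3. *Whether a cell located at $v$ belongs to $K_c$ depends only on $c_v$.*

*Proof.* The register $(v,d)$ has value $(\operatorname{div}f)_v$, which gives (1). A word or loop located at $v$ involves only $t$ and registers whose values depend on edges at $v$. This gives (2). The only optional faces located at $v$ are interior faces of the disks (R5) at $v$, which gives (3). □

From now on, let $c$ equal $a$ at $v_*$ and zero elsewhere. Set $X=K_0$ and $Y=K_c$. Lemma 10 gives the homology and size claims in Theorem 4(1).

## B SIGNED MATCHINGS

Fix $A,a,r$ as in Proposition 7.

### B.1 Permutation modules

For a partition $\mu$ of $n$, let $M^\mu$ be the free $A$-module on words of length $n$ in which the letter $i\ge0$ occurs $\mu_{i+1}$ times. The symmetric group $\mathfrak S_n$ permutes positions. A superscript $\mathsf T$ denotes transposition in the word bases.

**Theorem 12 (Green, 1993; see Brundan, 2024, Theorem 3, with quantum parameter 1).** *For partitions $\lambda,\mu$ of $n$ there are finite sets $\Phi(\lambda,\mu)\subseteq\operatorname{Hom}_{\mathfrak S_n}(M^\lambda,M^\mu)$, indexed by semistandard tableaux, with the following properties. The set is empty unless $\lambda$ dominates $\mu$, and $\Phi(\lambda,\lambda)=\{1\}$. For all $\mu,\nu$, the maps*
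$$\phi\psi^{\mathsf T},\qquad \lambda\vdash n,\quad\phi\in\Phi(\lambda,\mu),\quad\psi\in\Phi(\lambda,\nu),$$
*form a basis of $\operatorname{Hom}_{\mathfrak S_n}(M^\nu,M^\mu)$. This holds over $\mathbb Z$, and hence over $A$.*

We call $\lambda$ the *shape* of the basis element. Let $n\ge2r$, and list the partitions of $n$ in decreasing lexicographic order as $\lambda^1=(n),\lambda^2,\dots$. This order refines dominance. The partitions with first part at least $n-r$ form an initial segment $\lambda^1,\dots,\lambda^N$. Deleting first parts identifies these ordered segments for all $n\ge2r$. Put
$$F_n=\bigoplus_{i\le N}M^{\lambda^i},\qquad\mathcal S_n=\operatorname{End}_{\mathfrak S_n}(F_n),$$
and let $e_i\in\mathcal S_n$ be the projection onto the $i$th summand.

The indicator matrices of the orbits on pairs of words form a basis of $\mathcal S_n$. An orbit is specified by the number of positions carrying each letter pair other than $(0,0)$. These numbers sum to at most $2r$, so the same data index the orbits for all $n\ge2r$.

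The next lemma is the argument of Harman (2015, Section 2), carried out over $A$.

**Lemma 13 (Periodicity).** *Matching orbit matrices gives an algebra isomorphism $\mathcal S_n\cong\mathcal S_{n+a}$ that preserves the $e_i$ and transposition.*

*Proof.* Only multiplication needs checking. For fixed words $w,w''$, a structure constant counts the words $w'$ with $(w,w')$ and $(w',w'')$ in prescribed orbits. First choose $w'$ on the positions where $w$ or $w''$ is nonzero. These choices do not depend on $n$.

For each consistent choice, the orbits prescribe the number $b_i$ of occurrences of each letter $i\ge1$ in the remaining $z$ positions. With $l=\sum b_i\le r$, the number of completions is $\binom zl\,l!/\prod b_i!$. Replacing $n$ by $n+a$ replaces $z$ by $z+a$. In $A$,
$$\binom{z+a}l=\sum_{h=0}^{l}\binom ah\binom z{l-h}=\binom zl.\qquad\square$$

Write $\mathcal S$ for this common algebra. Both $F_n$ and $F_{n+a}$ are left $\mathcal S$-modules.

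### B.2 A map between the two modules

Define
$$\Delta_i=\mathcal Se_i\Big/\sum_{l<i}\mathcal Se_l\mathcal Se_i .$$
This module depends only on $\mathcal S$ and its idempotents, and $e_l\Delta_i=0$ for $l<i$. The next two proofs are standard highest-weight arguments (Cline et al., 1988). We give them because $A$ need not be a field.

**Lemma 14.** *Each $\Delta_i$ is free of finite rank over $A$. Both $F_n$ and $F_{n+a}$ have filtrations whose $i$th quotient is a finite direct sum of copies of $\Delta_i$. The first term for $F_n$ is $\mathcal Sw_0$, where $w_0$ is the all-zero word.*

*Proof.* In each space $\operatorname{Hom}_{\mathfrak S_n}(M^\nu,M^\mu)$, let $J_i$ be the span of the maps that factor through one of $M^{\lambda^1},\dots,M^{\lambda^i}$. We claim that $J_i$ is spanned by the basis elements of shapes $\lambda^1,\dots,\lambda^i$.

By dominance, a map $M^{\lambda^i}\to M^\mu$ lies in the span of $\Phi(\lambda^i,\mu)$ modulo $J_{i-1}$. Likewise, a map $M^\nu\to M^{\lambda^i}$ lies in the span of $\Phi(\lambda^i,\nu)^{\mathsf T}$ modulo $J_{i-1}$. Composing the two proves the claim by induction. Taking $\nu=\lambda^i$ shows that $\Delta_i$ has basis $\bigcup_{l\le N}\Phi(\lambda^i,\lambda^l)$.

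The module $M^{(1^n)}$ is the regular representation, so $F_n\cong\operatorname{Hom}_{\mathfrak S_n}(M^{(1^n)},F_n)$. The $J_i$ filter this module, and $J_N$ is all of it by dominance. Each $\psi\in\Phi(\lambda^i,(1^n))$ gives a map $\Delta_i\to J_i/J_{i-1}$ by $\phi\mapsto\phi\psi^{\mathsf T}$. The direct sum of these maps matches bases, so it is an isomorphism. Finally, $J_1=\mathcal Sw_0$ because $M^{(n)}=Aw_0$. The same proof applies to $n+a$. □

**Lemma 15.** *There is an $\mathcal S$-linear map $\Theta:F_n\to F_{n+a}$ that sends the all-zero word $w_0$ to the all-zero word $w_0'$.*

*Proof.* Let $M^*=\operatorname{Hom}_A(M,A)$, with $\mathcal S$ acting through transposition. We first show that every extension
$$0\to\Delta_l^*\to M\to\Delta_i\to0$$
splits. It splits over $A$, and all its terms are finite free over $A$. Dualizing exchanges $i$ and $l$, so we may assume $i\le l$. For $h<i$, the idempotent $e_h$ kills both ends and hence kills $M$. Lift the generator $e_i$ of $\Delta_i$ to $x\in e_iM$. The map $\mathcal Se_i\to M$, $\phi\mapsto\phi x$, then factors through $\Delta_i$ and splits the extension.

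The word basis identifies $F_{n+a}$ with its dual. By Lemma 14 it is therefore filtered by modules $\Delta_l^*$, while $F_n/\mathcal Sw_0$ is filtered by modules $\Delta_i$. Hence
$$\operatorname{Ext}^1_{\mathcal S}(F_n/\mathcal Sw_0,\,F_{n+a})=0.$$
Evaluation at $w_0$ is an isomorphism $\mathcal Se_1\to\mathcal Sw_0$. Thus $\phi w_0\mapsto\phi w_0'$ is well defined on $\mathcal Sw_0$, and the vanishing above extends it to $F_n$. □

*Proof of Proposition 7.* For $l\le r$, words of type $(n-l,1^l)$ correspond to $l$-tuples of distinct positions. Let $D(\{x_1y_1,\dots,x_ly_l\})$ be the coefficient of $(y_1,\dots,y_l)$ in $\Theta(x_1,\dots,x_l)$. Then $D(\varnothing)=1$.

Coordinate permutations, deletion $\delta$ of the last coordinate, and $\delta^{\mathsf T}$ are orbit matrices with the same data for $n$ and $n+a$. They therefore commute with $\Theta$. Commutation with permutations makes $D$ well defined. Comparing coefficients in $\delta\Theta=\Theta\delta$ gives (2) for $v$ on the smaller side. The identity $\Theta\delta^{\mathsf T}=\delta^{\mathsf T}\Theta$ gives (2) on the larger side. □

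## C EQUAL ADAPTIVE OBSERVATIONS

### C.1 Linked tuples

For $|P|\le2k$, put
$$T(P)=\{f\in\Omega: c-\operatorname{div}f\text{ is supported in }W(P)\}.$$
These sets can only shrink as $P$ grows, and $T(\varnothing)=\Omega$. If $f\in T(P)$, then $\operatorname{div}f=c$ on $P$. By Lemma 11, $\tau_f$ then maps the cells of $X$ located in $P$ bijectively onto those of $Y$.

**Lemma 16 (Moving charge).** *Let $f\in T(P)$, and let $c'$ have sum $a$ and support in $W(P)$. Some flow $f'$ agrees with $f$ on $E(P)$ and satisfies $c-\operatorname{div}f'=c'$. In particular, if $P\subseteq P'$ and $|P'|\le2k$, some element of $T(P')$ agrees with $f$ on $E(P)$.*

*Proof.* The vector $c-\operatorname{div}f-c'$ has sum zero and is supported in the connected set $W(P)$. It is therefore the divergence of a flow on edges inside $W(P)$. Add this flow to $f$. For the last claim, support $c'$ at one vertex of $W(P')$. □

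Let $u$ be a tuple of at most $k$ cells of $X$, with location set $P$. We say that $u$ is *linked* to $u'$ if $u'=\tau_fu$ for some $f\in T(P)$. We prove by induction on $\ell$ that linked tuples have equal colours $\chi_\ell$. The empty tuples are linked, so this will prove Theorem 4(1).

Translations permute the vertices of $\mathbb K$ and so preserve atomic types. This settles $\ell=0$. Assume the claim for $\ell$, and fix $u,u',P,f$ as above.

Corresponding selections from $u$ and $u'$ are linked, so the records (a) agree. For (b), choose for each $v\in V$ a flow $f_v\in T(P\cup\{v\})$ that agrees with $f$ on $E(P)$. Send each cell $x$ located at $v$ to $x'=\tau_{f_v}x$. This is a bijection $U(X)\to U(Y)$, and $ux$ is linked to $u'x'$. The records (b) therefore agree.

For (c), fix $r$ with $|u|+2r\le k$. Let $M_\gamma$ and $M'_\gamma$ be the matrices at $u$ and $u'$. For $|L|\le r$, let $X_L$ and $Y_L$ be the sets of $r$-tuples with location set exactly $L$. The induction hypothesis gives
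$$M'_\gamma(\tau_gx,\tau_gx')=M_\gamma(x,x')\qquad(x\in X_L,\ x'\in X_{L'})\tag{3}$$
for every $g\in T(P\cup L\cup L')$ that agrees with $f$ on $E(P)$. We construct similarities as direct sums of maps $S_L:A[X_L]\to A[Y_L]$ between the free modules on these sets.

### C.2 Prime-power coefficients

**Lemma 17.** *If $j\ge1$ and $r<p^{s-j}$, then $(M_\gamma)$ and $(M'_\gamma)$ are simultaneously similar over $A=\mathbb Z/p^j$.*

*Proof.* Here $r<a$. Split the clique $B$ of Lemma 9 into $B^-$ of size $2a$ and $B^+$ of size $3a$. By Lemma 16 we may assume
$$c-\operatorname{div}f=\mathbf 1_{B^+}-\mathbf 1_{B^-}.$$
By (1) and Proposition 7, there is a function $D$ satisfying (2) on the complete bipartite graph between $B^-$ and $B^+$. All matchings below lie in this graph. We identify a set of its edges with the flow that sends one unit from $B^-$ to $B^+$ along each of them. Such flows vanish on $E(P)$.

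*Definition of $S_L$.* Let $\mathcal M(L)$ be the set of matchings $m\subseteq E(L)$ that cover $L\cap B$. Each has at most $r$ edges. For $m\in\mathcal M(L)$, the vector $c-\operatorname{div}(f+m)$ is supported in $B\setminus L$. Thus $f+m\in T(P\cup L)$ by Lemma 9(2). Define
$$S_L=\sum_{m\in\mathcal M(L)}D(m)\,\tau_{f+m}.$$

*Marginals.* For every matching $m_0\subseteq E(L)$,
$$\sum_{m\in\mathcal M(L),\ m\supseteq m_0}D(m)=D(m_0).\tag{4}$$
To see this, induct on the number of vertices of $L\cap B$ not covered by $m_0$. If there are none, $m_0$ is the only term. Otherwise $|m_0|<r$. Split the sum according to the edge at one uncovered vertex, and apply the induction hypothesis and (2).

*Invertibility.* By (4), the weights in $S_L$ sum to one. Fix $m_1\in\mathcal M(L)$. Then
$$\tau_{f+m_1}^{-1}S_L=1+\sum_mD(m)(\tau_{m-m_1}-1).$$
The $\tau_{m-m_1}$ are commuting permutations of $X_L$ whose orders divide $q$. Each satisfies $(\tau-1)^q\equiv0$ modulo $p$, so $\tau-1$ is nilpotent over $A$. The displayed sum is therefore nilpotent, and $S_L$ is invertible.

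*Intertwining.* Let $S=\bigoplus_LS_L$. Fix $\gamma$, $y\in Y_L$ and $x\in X_{L'}$. Then
$$(SM_\gamma)(y,x)=\sum_{m\in\mathcal M(L)}D(m)\,M_\gamma(\tau_{f+m}^{-1}y,x),\tag{5}$$
$$(M'_\gamma S)(y,x)=\sum_{m'\in\mathcal M(L')}D(m')\,M'_\gamma(y,\tau_{f+m'}x).\tag{6}$$
Put $E_0=E(L)\cap E(L')$. Group the matchings in both sums by their intersection with $E_0$, which we call their *trace*. Three facts show that the sums agree.

First, the same traces occur in both sums. A trace $m_0$ from $\mathcal M(L)$ covers $L\cap L'\cap B$. While some vertex of $L'\cap B$ is uncovered, match it to an uncovered vertex outside $L$. This is possible because the current matching has fewer than $r$ edges, $|L|\le r$, and each side has at least $2r$ vertices. The new edges avoid $E(L)$. The result lies in $\mathcal M(L')$ and has trace $m_0$. The converse is symmetric.

Second, each trace has the same total weight in both sums. By (4), for each matching $m_0\subseteq E_0$, the traces containing $m_0$ have total weight $D(m_0)$ in either sum. Downward induction on $m_0$ gives the claim.

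Third, equal traces give equal matrix entries. Let $m\in\mathcal M(L)$ and $m'\in\mathcal M(L')$ have the same trace, and put $g=f+(m\cup m')$. The union need not be a matching. The flow $g$ agrees with $f+m$ on $E(L)$, with $f+m'$ on $E(L')$, and with $f$ on $E(P)$. Hence $c-\operatorname{div}g$ is supported in $B\setminus(L\cup L')$. Lemma 9(2) gives $g\in T(P\cup L\cup L')$. By Lemma 11(2) and equation (3),
$$M_\gamma(\tau_{f+m}^{-1}y,x)=M_\gamma(\tau_g^{-1}y,x)=M'_\gamma(y,\tau_gx)=M'_\gamma(y,\tau_{f+m'}x).$$

Thus the entries belonging to one trace have a single common value in (5) and (6), and they carry the same total weight. So $SM_\gamma=M'_\gamma S$. □

### C.3 Coefficients in which $p$ is invertible

**Lemma 18.** *For every $r$ with $|u|+2r\le k$, the two families are simultaneously similar over $A=\mathbb Z[1/p]$.*

*Proof.* Let $\Gamma$ be the group of divergence-free flows that vanish on $E(P)$. It acts by automorphisms on $(X,u)$ and on $(Y,u')$. It therefore commutes with all blocks of $M_\gamma$ and $M'_\gamma$.

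List the subsets of $V$ of size at most $r$ as $L_1,L_2,\dots$. Let $\Gamma_i\le\Gamma$ consist of the flows that also vanish on $E(L_i)$. This is a $p$-group, so we can define
$$\pi_i=\frac1{|\Gamma_i|}\sum_{g\in\Gamma_i}\tau_g,\qquad\varepsilon_i=\pi_i\prod_{l<i}(1-\pi_l).$$
The $\varepsilon_i$ are orthogonal idempotents with sum $1-\prod_i(1-\pi_i)$. The operator $\pi_i$ is the identity on $A[X_{L_i}]$ and $A[Y_{L_i}]$. Hence the $\varepsilon_i$ sum to the identity on every $A[X_L]$ and $A[Y_L]$.

Fix $f_i\in T(P\cup L_i)$ agreeing with $f$ on $E(P)$. On $\varepsilon_iA[X_L]$, define $S_L=\tau_g$, where $g\in T(P\cup L_i\cup L)$ agrees with $f_i$ on $E(P\cup L_i)$. Since $\Omega$ is abelian, this is an isomorphism onto $\varepsilon_iA[Y_L]$.

The map does not depend on $g$. Given another choice $g'$, use Lemma 16 to change it outside $E(P\cup L_i\cup L)$ so that $\operatorname{div}g'=\operatorname{div}g$. Its action on $X_L$ is unchanged. Now $g-g'\in\Gamma_i$, and $\Gamma_i$ acts trivially on the image of $\varepsilon_i$.

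Given $L,L'$ and $i$, choose $g\in T(P\cup L_i\cup L\cup L')$ agreeing with $f_i$ on $E(P\cup L_i)$. This is possible because the union has at most $k+r\le2k$ elements. This single flow defines both $S_L$ and $S_{L'}$ on their $\varepsilon_i$-summands. Equation (3) gives the intertwining identity for the $(L,L')$ block on those summands. Summing over $i$ completes the proof. □

### C.4 Arbitrary rings

Let $(r,A)$ have reach less than $s$, and put $j=d_p(A)$. If $j=0$, then $A$ is a $\mathbb Z[1/p]$-algebra, and Lemma 18 applies by base change.

Otherwise $r<p^{s-j}$, and $p^j=p^{j+1}x$ for some $x\in A$. The element $\epsilon=(px)^j$ satisfies
$$\epsilon^2=\epsilon,\qquad p^j(1-\epsilon)=0,\qquad px\epsilon=\epsilon .$$
So $A=(1-\epsilon)A\times\epsilon A$ is the product of a $\mathbb Z/p^j$-algebra and a $\mathbb Z[1/p]$-algebra. Lemmas 17 and 18 give a similarity over each factor, and hence over $A$.

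All records (c) therefore agree. This completes the induction and the proof of Theorem 4(1). □

## D DIAGRAM COVERAGE AND THE EXACT READOUT

### D.1 Diagram coverage

*Proof of Proposition 2.* Embed every module of the diagram in the free module on all tagged $r$-tuples, and extend the maps by zero. Colours determine whether $x=y$, so each coordinate projection onto a module of the diagram is a block matrix with blocks in the span of the $M_\gamma$. Each extended map is such a block matrix composed with two of these projections. The coefficients are the same at $u$ and $u'$.

Apply the similarity $S$ on every tag. The resulting isomorphism intertwines all the projections and maps, so it restricts to an isomorphism of diagrams. □

### D.2 Augmentation quotients

In this subsection, groups are finitely generated and abelian. Put $n_e(G)=\dim_{\mathbb F_p}p^eG/p^{e+1}G$. The numbers $n_0(G),\dots,n_{j-1}(G)$ and the isomorphism type of $G/p^jG$ determine each other.

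**Lemma 19.** *If $G\otimes A\cong G'\otimes A$ as $A$-modules and $j\le d_p(A)$, then $G/p^jG\cong G'/p^jG'$.*

*Proof.* For $e<j$, the module $p^eA/p^{e+1}A$ is cyclic and nonzero, say $A/\mathfrak a$. Decomposing $G$ into primary cyclic and free summands gives
$$p^e(G\otimes A)/p^{e+1}(G\otimes A)\cong(A/\mathfrak a)^{n_e(G)}.$$
A free module over a nonzero commutative ring has a well-defined rank. Hence $n_e(G)=n_e(G')$. □

Write $Q_h(G)=I/I^{h+1}$, where $I$ is the augmentation ideal of $\mathbb Z[G]$.

**Lemma 20.** *Let $\rho_p(r,A)\ge s$. If $Q_h(G)\otimes A\cong Q_h(G')\otimes A$ for $1\le h\le r$, then $G/p^sG\cong G'/p^sG'$.*

*Proof.* Suppose not, and let $e\le s$ be least with $G/p^eG\not\cong G'/p^eG'$. Then $n_0,\dots,n_{e-2}$ agree and $n_{e-1}$ differs. After exchanging the groups if necessary, there are a group $G_0$ and an integer $m\ge1$ with
$$G/p^eG\cong G_0\oplus(\mathbb Z/p^e)^m,\qquad G'/p^eG'\cong G_0\oplus(\mathbb Z/p^{e-1})^m.\tag{7}$$

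Put $j=\min(e,d_p(A))\ge1$ and $h=p^{e-j}$. The assumption on reach gives $h\le r$. Consider the finite ring
$$R(G)=\mathbb Z[G]/(p^j,I^{h+1}),$$
whose additive group is $\mathbb Z/p^j\oplus Q_h(G)/p^jQ_h(G)$. By Lemma 19, $|R(G)|=|R(G')|$.

For $g\in G$, expand $[g]^{p^e}-1$ in powers of $[g]-1$. By (1), the coefficients in degrees $1,\dots,h$ are divisible by $p^j$. Thus $R(G)=R(G/p^eG)$ for every group $G$. The evident surjection between the groups in (7) now induces a surjection $R(G)\to R(G')$. It kills $[g]^{p^{e-1}}-1$, where $g$ generates one of the $m$ displayed summands.

This element is nonzero. Indeed, projection onto that summand maps it to
$$(1+\xi)^{p^{e-1}}-1\ \in\ R(\mathbb Z/p^e)=R(\mathbb Z)=(\mathbb Z/p^j)[\xi]/(\xi^{h+1}).$$
By (1), its coefficient of $\xi^h$ has valuation $j-1$. Hence $|R(G)|>|R(G')|$, a contradiction. □

### D.3 The readout

*Proof of Theorem 4(2).* Fix $i$, and let $G_i$ be the cokernel of $\partial_{i+1}:C_{i+1}(K;\mathbb Z)\to C_i(K;\mathbb Z)$. As an abelian group it is generated by the ordered $i$-faces $x$, subject to two kinds of relator words:

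- $xx'$, where $x'$ is obtained from $x$ by a specified transposition;
- $\prod_{l=0}^{i+1}(d_ly)^{(-1)^l}$, where $y$ is an ordered $(i+1)$-face and $d_l$ deletes entry $l$.

Each relator is indexed by a tag and one cell, and its letters come in a specified order.

Fix $h\le r$. Take noncommuting variables $\xi_x$, and discard monomials of degree above $h$. For a relator $w$, obtain $R_w$ by substituting $1+\xi_x$ for each $x$ and subtracting 1. Inverses are expanded as geometric series, and $R_w$ has no constant term. Imposing commutativity and the relations $R_w=0$ gives $\mathbb Z[G_i]/I^{h+1}$.

Consequently, $Q_h(G_i)$ is the abelian group generated by the monomials of degrees $1,\dots,h$, with two kinds of relations:

- a monomial minus the result of exchanging two specified adjacent letters;
- the truncation of $R_w\xi_{x_1}\cdots\xi_{x_l}$, for $0\le l<h$.

Generators and relations are indexed by tagged tuples of between one and $h$ cells. The coefficient of a monomial in a relation depends only on the tags and on which of the letters involved coincide. The atomic type of the combined tuple determines these coincidences. The presentation matrix is therefore an $r$-ary diagram at the empty tuple in round zero. By Proposition 2, the first round determines $Q_h(G_i)\otimes A$. By Lemma 20, it determines $G_i/p^sG_i$.

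Record (b) gives the face numbers. Together with $G_i/p^sG_i$, these give the number of Smith factors of $\partial_{i+1}$ of each $p$-adic valuation below $s$. The integral chain complex is a direct sum of copies of $\mathbb Z$ and of two-term complexes given by its Smith factors. Factors of valuation at least $s$ become zero modulo $p^s$. These data therefore determine $C_*(K;\mathbb Z/p^s)$ up to isomorphism, and with it the homology. □

## E CONSEQUENCES

*Proof of Corollary 5.* By induction on formulas, records (a) and (b) at order $k+3$ determine all sentences of counting logic with $k+3$ variables about faces, dimension and containment. This equivalence implies equality of the earlier order-$k$ observations (Anonymous, 2026, Theorems 84 and 89).

The two complexes are connected, have finite $H_1$, and have the same Euler characteristic. Their second homology groups are therefore free of a common rank $h_2$. The integral homology thus has the form required in the earlier theorem, and its coefficient formulas follow from the universal coefficient theorem.

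All unary channels over fields or over $\mathbb Z/p^{s-1}$ have reach below $s$. The persistence claim follows from Theorem 4(1) and Proposition 2.

Finally, suppose that a complex has at most $k$ faces, and list them in one tuple. Any complex with the same order-$k$ observation has equally many faces and realizes the atomic type of this tuple. The two complexes are then isomorphic. So every blindspot at order $k$ needs more than $k$ faces. □

Appendix C uses the complexes only through Lemma 11. The remaining proofs rely on this fact.

*Proof of Corollary 6.* Suppose that $\varphi(G)$ depends only on $G/p^\rho G$. If $\rho=0$, it is constant. Otherwise Theorem 4(2) determines
$$H_1(K;\mathbb Z/p^\rho)\cong(\mathbb Z/p^\rho)^{\beta_1}\oplus\operatorname{Tor}_p(K)/p^\rho\operatorname{Tor}_p(K).$$
The channel $(1,\mathbb Q)$ determines the Betti number $\beta_1$. The last summand is then determined by cancellation.

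Conversely, suppose that order $k$ determines $\varphi$. Fix $s>\rho$ and a finite abelian $p$-group $G_0$. In Appendix A, omit the words (R2). The proof of Lemma 10 then gives $\mathbb Z^b$ in place of $(\mathbb Z/q)^b$. Also add loops and disks presenting $G_0$, fixed by $\Omega$ and located at $v_*$. Lemma 11 still holds, so the resulting pair has equal observations. Hence
$$\varphi(G_0\oplus\mathbb Z/p^s)=\varphi(G_0\oplus\mathbb Z/p^{s-1}).$$
Repeating this step shortens every cyclic factor to order at most $p^\rho$, which gives $\varphi(G)=\varphi(G/p^\rho G)$. □

*Proof of Corollary 8.* We use the following description from Anonymous (2026, Proposition 5 and Appendix B), valid for connected pure two-dimensional $K$. The vertices of $\mathcal Q(L_2(K))$ are a bottom, a top, the faces of $K$, and three guards for each edge. Its edges are the lattice covers, and its squares are the vertex–triangle intervals. It is homotopy equivalent to $K$ wedged with $f_0+3f_1+f_2-2$ circles, where $f_i$ counts the $i$-faces. Equal face numbers give the common free summand.

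Every cube other than the bottom and top vertices involves a unique largest face $\sigma$ of $K$. The cube is present exactly when $\sigma$ is, and it is fixed vertexwise whenever $\sigma$ is. Give it the location of $\sigma$, and locate the bottom and top at $v_*$. Lemma 11 then holds for the cube complexes, so Appendix C applies.

Every translation fixes the loop $t$ vertexwise. Marks on its cells can therefore be added to the atomic types without changing Appendix C. By Lemma 10, the class of $t$ has order $p^s$ in $X$ and order $p^{s-1}$ in $Y$. □

## F RELATED WORK

| Source | Earlier result | Relation to this paper |
|---|---|---|
| Anonymous (2026), Theorem 4 and Proposition 127 | A depth-$s$ blindspot for refinement with fixed homological side inputs, of size $O(k^2p^{4s})$. | We admit adaptive filtrations, lifts and feedback, make the size linear in $k$, and prove a matching upper bound. The triangulation and lattice lift are reused. |
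| Dawar & Holm (2017) | Invertible-map equivalence over finite fields, with separate order and arity. | Definition 1 is its version for complexes and rings. |
| Dawar et al. (2019) | Linear algebra in other characteristics cannot detect a twist over $\mathbb F_p$. | Lemma 18 gives a direct form of this principle over $\mathbb Z[1/p]$. |
| Lichter (2023); Dawar et al. (2023), Theorem 7 | Twists over $\mathbb Z/2^i$ defeat invertible-map tests over all prime fields when $i$ is large enough. For arity one over $\mathbb F_2$, Lichter needs only $\mathbb Z/4$. | These are the closest lower bounds. We prescribe $p$ and $s$, allow the observer arbitrary rings, and find the exact boundary. |
| Beame & Riis (1998); Riis (2026) | For bijective pigeonhole principles with excess $p^e$, Nullstellensatz degree over $\mathbb F_p$ lies between about $2^e$ and $p^e$. Riis deletes blocks of size $p^e>r$ from uniform systems over fields. | Functions satisfying (2) are the designs of this literature. We need them over $\mathbb Z/p^j$ and claim no priority for the field case of Proposition 7. |
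| Green (1993); Harman (2015) | Codeterminant bases, and periodicity of permutation modules in characteristic $p$. | These are the algebraic tools of Appendix B. |
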